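# Asymptotics for argmin processes: Tightness at fixed arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the argmin process of an average of i.i.d. losses that are convex in an argument $x$ and indexed by a parameter $\tau$. Kato's convexity lemma reduces its uniform consistency to conditions at fixed $x$. We ask whether the same reduction is possible for its limit distribution. We assume a smooth, nondegenerate population criterion, a subgradient envelope with more than two moments, and asymptotic tightness of the score in $\tau$ along each convergent nonrandom sequence of arguments. The argmin process then has a uniform linear representation and a Gaussian approximation. It converges weakly to a tight limit if and only if its finite dimensional limit has a tight version. Nevertheless, it need not be uniformly $\sqrt n$-consistent. Its normalized uniform error is at most $\sum_{k\le\log^*n}\gamma(1/e_k)+O_p(1)$, where $e_k$ is an exponential tower of height $k$ and $\gamma$ is a Gaussian modulus computed at fixed $x$. Convergence of the series is a sharp sufficient condition for weak convergence, and pointwise sample medians attain the bound up to $O_p(1)$.

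*AMS subject classifications:* 60F17, 62E20, 60G15

*Keywords:* Argmin process; Convexity argument; Gaussian approximation; Majorizing measure; Median process

## 1. Introduction

This paper asks how much of the limit theory of an argmin process can be obtained by looking at one argument at a time. Let $Z_1,Z_2,\dots$ be i.i.d. and put

$$f_n(x,\tau)=\frac1n\sum_{i=1}^n m(Z_i,x,\tau),\qquad x\in\mathbb R^d,\ \tau\in T,$$

where $m$ is convex in $x$. Let $x_n(\tau)$ minimize $f_n(\cdot,\tau)$ and let $x_0(\tau)$ minimize its expectation. Kato [1] showed that convergence of $f_n(x,\cdot)$, uniformly in $\tau$ for each fixed $x$, is automatically locally uniform in $x$. This gives uniform consistency. He obtains limit distributions by recentering the objective function at $x_0(\tau)$, so tightness must be verified along a curve that moves with $\tau$. Can this recentering be dispensed with?

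Quantile regression shows what is at stake. At a fixed coefficient, the objective function is affine in the quantile level, and tightness is trivial. After recentering, one needs results on weighted empirical processes [1, Appendix A.2]. Another example is the pointwise median of independent copies of a process $Y$. There the question is whether it suffices to understand the sets $\{\tau:Y(\tau)<x\}$ one level $x$ at a time.

For a single $\tau$, convexity arguments go back to Haberman [2], Niemiro [3] and Pollard [4]; see Brunel [5] for a recent extension. For processes, the usual alternative to [1] is to assume or prove that the scores form a Donsker class jointly in $(x,\tau)$, as in Chernozhukov et al. [6]. For quantiles of stochastic processes, Kuelbs and Zinn [7] assume a central limit theorem jointly in time and level, and Kuelbs et al. [8] give sufficient conditions for it. To our knowledge, the consequences of tightness at fixed arguments have not been determined.

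Our answer is as follows. Suppose that the population criterion is smooth and uniformly nondegenerate and that the subgradients have an envelope with more than two moments (Assumption 1). Suppose also that the score is asymptotically tight in $\tau$ along every convergent nonrandom sequence of arguments. Then $\sqrt n(x_n-x_0)$ has the usual linear representation uniformly in $\tau$, and it is approximated by a sequence of Gaussian processes. The only possible obstruction to weak convergence is that its Gaussian finite dimensional limit has no tight version (Theorem 1).

This obstruction does occur, and its worst possible size can be found exactly. Put $e_0=1$, $e_{k+1}=\exp(e_k)$ and $\log^*n=\min\{k:e_k\ge n\}$. Let $\gamma$ be the local modulus of continuity in $\tau$ of the Gaussian score, with $x$ held fixed. Theorem 2 gives

$$\sqrt n\,\sup_\tau\|x_n(\tau)-x_0(\tau)\|\le\sum_{k=0}^{\log^*n}\gamma(1/e_k)+O_p(1),\tag{1}$$

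and weak convergence holds if the series converges. Theorem 3 shows that (1) can be an equality, with terms decaying as slowly as one likes, for the median of a continuous process with uniformly distributed errors. If the score is merely bounded in probability along nonrandom sequences, (1) still holds, and its left side can equal $\log^*n+O_p(1)$.

Several ingredients are borrowed. The separation of a Donsker theorem into a Gaussian condition and a small scale condition is due to Giné and Zinn [9]. Bounding a finite union of classes by concentration is a standard device; see Maurer et al. [10]. Fernique [11] used majorizing measures to prove continuity of vector-valued Gaussian processes, and our Lemma 3 is in that tradition. Trees are the customary source of lower bounds for Gaussian suprema [12].

Section 2 contains the general results and Section 3 the examples. Auxiliary estimates are collected in the Appendix.

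We write $P$ for the law of $Z_1$, $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. Weak convergence $\rightsquigarrow$ and the symbols $O_p,o_p$ are understood in the outer sense of [13]. The class $BL_1$ consists of the real functions on $(\ell^\infty(T))^d$ that are bounded by one and 1-Lipschitz for the norm $\sup_\tau\|\cdot\|$. The expected supremum of a Gaussian process means the supremum of its expected maxima over finite sets. Constants $C$ may depend on the model, but not on $n,k,x$ or $\tau$.

## 2. Asymptotics from fixed arguments

### 2.1. Representation and weak convergence

Let $T$ be any set and write $f(x,\tau)=Pm(\cdot,x,\tau)$.

**Assumption 1.**

(i) $m(z,x,\tau)$ is integrable in $z$ and convex in $x$, with a subgradient $g(z,x,\tau)$ that is measurable in $z$. There is $p>2$ such that, for $x$ in any bounded set, $\|g(z,x,\tau)\|\le F(z)$ for all $\tau$ and some $F\in L^p(P)$.

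(ii) $f(\cdot,\tau)$ is differentiable, and its gradient is Lipschitz on bounded sets, uniformly in $\tau$.

(iii) $x_0(\cdot)$ is bounded. There are $\alpha>0$ and symmetric matrices $Q(\tau)$, with eigenvalues in a compact subset of $(0,\infty)$, such that
$$\|\nabla f(x_0(\tau)+u,\tau)-Q(\tau)u\|\le C\|u\|^{1+\alpha}\qquad(\|u\|\le1).$$

(iv) There is a countable $T_0\subset T$ such that each $\tau$ admits a sequence $\tau_j\in T_0$ with $Q(\tau_j)\to Q(\tau)$ and $g(z,x,\tau_j)\to g(z,x,\tau)$ for all $z,x$.

Condition (iv) serves only to make suprema measurable. We may take $p\le3$, and we put $\kappa=(p-2)/(2p-2)$. Since $Pg(\cdot,x,\tau)$ is a subgradient of $f(\cdot,\tau)$, it equals $\nabla f(x,\tau)$. Define the normalized score

$$X_n(x,\tau)=-Q(\tau)^{-1}\mathbb G_ng(\cdot,x,\tau),$$

and let $G(x,\tau)$ be the centered Gaussian process with the same covariance. We consider two conditions.

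**(B)** For every convergent nonrandom sequence $y_n\in\mathbb R^d$, $\sup_\tau\|X_n(y_n,\tau)\|=O_p(1)$.

**(AT)** For every such sequence, $X_n(y_n,\cdot)$ is asymptotically tight in $(\ell^\infty(T))^d$.

Clearly (AT) implies (B). In neither condition may $y_n$ depend on $\tau$. Put

$$U_n(\tau)=\sqrt n\,(x_n(\tau)-x_0(\tau)),\qquad W_n(\tau)=X_n(x_0(\tau),\tau),\qquad W(\tau)=G(x_0(\tau),\tau).$$

Here $x_n(\tau)$ is any selection of minimizers. We set $U_n=0$ if some argmin set is empty or the path is unbounded. Under (B), the proof below shows that this event has vanishing outer probability.

**Theorem 1.** *Suppose Assumption 1 and* (AT) *hold. Then:*

(a) $\sup_\tau\|U_n(\tau)-W_n(\tau)\|=o_p(1)$.

(b) *There are nonrandom maps $\iota_n:T\to T$, taking $n^{o(1)}$ values, such that $\sup_\tau E\|W(\tau)-W(\iota_n\tau)\|^2\to0$ and*
$$\sup_{\phi\in BL_1}|E^*\phi(U_n)-E\phi(W\circ\iota_n)|\to0 .$$

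(c) *$U_n$ converges weakly in $(\ell^\infty(T))^d$ to a tight limit if and only if $W$ has a tight version. In that case $U_n\rightsquigarrow W$.*

**Remark 1.** If $T$ is a compact metric space and $W$ is continuous in mean square, the condition in (c) says that $W$ has a continuous version. Parts (a) and (b) hold even when $\sup_\tau\|U_n(\tau)\|$ diverges, as it can by Theorem 3.

**Remark 2.** Condition (AT) follows from Assumption 1 and the joint Donsker property of the scores on bounded sets of $x$, by Lemma 1(a) below. Theorem 3 shows that it is strictly weaker. On the other hand, the theorems in [1] cover general sequences of objective functions and non-Gaussian limits, which ours do not.

We first record the two consequences of convexity that we need.

**Lemma 1.** (a) *Under Assumption 1, for $x,y$ in a bounded set,*
$$P\|g(\cdot,x,\tau)-g(\cdot,y,\tau)\|^2\le C\|x-y\|^{2\kappa}.$$

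(b) *Let $\varphi$ be convex on $\mathbb R^d$. Suppose every point of $\mathbb R^d$ is within distance $\delta$ of some point of a set $\Gamma$, and choose $v(y)\in\partial\varphi(y)$ for $y\in\Gamma$. If $\psi$ is $\Lambda$-Lipschitz on $\{y:\|y-x\|\le5\delta\}$, then every $v\in\partial\varphi(x)$ satisfies*
$$\|v-\psi(x)\|\le2\sup_{y\in\Gamma,\ \|y-x\|\le5\delta}\|v(y)-\psi(y)\|+9\Lambda\delta .$$

**Proof.** (a) Suppress $z$ and $\tau$. Let $\delta=\|x-y\|$ and let $u$ be a unit vector. The subgradient inequalities at $x$ and $y$ give

$$\delta\{(g(y)-g(x))'u\}_+\le m(y+\delta u)-m(x)-g(x)'(y+\delta u-x).$$

By (ii), the right side has expectation at most $C\delta^2$. Letting $u$ run over the signed coordinate vectors, we get $P\|g(y)-g(x)\|\le C\delta$. Interpolation between $L^1$ and $L^p$ proves (a).

(b) Suppose $w=v-\psi(x)\neq0$, and choose $y\in\Gamma$ within $\delta$ of $x+4\delta w/\|w\|$. By monotonicity of the subdifferential,

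$$3\delta\|w\|\le w'(y-x)\le(v(y)-\psi(x))'(y-x)\le5\delta\{\|v(y)-\psi(y)\|+5\Lambda\delta\}.\qquad\square$$

Fix a closed ball $K$ containing all points within distance one of the range of $x_0$. On $K\times T$ put $\rho(\theta,\theta')=(E\|G(\theta)-G(\theta')\|^2)^{1/2}$, and write $\rho_x(\tau,\tau')=\rho((x,\tau),(x,\tau'))$.

Under (B), Lemma 5 in Appendix A.1 gives

$$\sup_{x\in K}E\sup_\tau\|G(x,\tau)\|<\infty.$$

Adding independent copies of the $d$ coordinates of $G(x,\cdot)$ gives a real Gaussian process with canonical semimetric $\rho_x$. Its expected supremum is bounded uniformly in $x\in K$. Thus Sudakov's inequality and the majorizing measure theorem apply to $\rho_x$ with uniform constants.

For $t\ge2$, let $\Gamma_t=d^{-1/2}t^{-1/\kappa}\mathbb Z^d$, and let $\pi_tx$ be a nearest point of $\Gamma_t$ to $x$. Then $\|\pi_tx-x\|\le t^{-1/\kappa}$ and $\log|\Gamma_t\cap K|\le C\log t$. By Lemma 1(a), replacing $x$ by $\pi_tx$ moves $(x,\tau)$ by at most $C/t$ in $\rho$.

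**Lemma 2.** *Suppose Assumption 1 and* (B) *hold. There are nonrandom maps $\iota_n:T\to T$, taking $n^{o(1)}$ values, such that $\sup_\tau E\|W(\tau)-W(\iota_n\tau)\|^2\to0$ and*

$$\sup_\tau\|U_n(\tau)-W_n(\tau)\|+\sup_\tau\|W_n(\tau)-W_n(\iota_n\tau)\|=O_p(1).\tag{2}$$

*Under* (AT), *the right side of* (2) *is $o_p(1)$.*

**Proof.** Let $\delta_n$ denote nonrandom sequences, not always the same, that are bounded under (B) and tend to zero under (AT).

Let $\Pi_n$ be a set of pairs of points of $K$ at distance at most $r_n$, with $1+\log|\Pi_n|\le\lambda_n=O(\log n)$ and $r_n^{2\kappa}\lambda_n\to0$. Lemmas 1(a), 4 and 5 give

$$E\max_{(x,y)\in\Pi_n}\sup_\tau\|X_n(x,\tau)-X_n(y,\tau)\|\le\delta_n.\tag{3}$$

Write $W_n^t(\tau)=X_n(\pi_tx_0(\tau),\tau)$. Lemma 4, applied to the classes indexed by $x\in\Gamma_n\cap K$, also gives $\sup_\tau\|W_n^n(\tau)\|=O_p(\sqrt{\log n})$.

*Step 1.* Let $D_n$ be the maximum in (3) over all pairs in $\Gamma_n\cap K$ at distance at most $7n^{-1/4}$. Then $ED_n\le\delta_n$. Apply Lemma 1(b) with $\Gamma=\Gamma_n$, $\delta=n^{-1/\kappa}$ and

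$$\varphi=f_n(\cdot,\tau),\qquad v(y)=P_ng(\cdot,y,\tau),\qquad\psi=\nabla f(\cdot,\tau)-n^{-1/2}Q(\tau)W_n^n(\tau).$$

For large $n$, simultaneously for all $\tau$, all $\|x-x_0(\tau)\|\le n^{-1/4}$ and all $v\in\partial f_n(x,\tau)$, we obtain

$$\|\sqrt n\{v-\nabla f(x,\tau)\}+Q(\tau)W_n^n(\tau)\|\le CD_n+o(1).\tag{4}$$

The choice $x=x_0(\tau)$, $v=P_ng(\cdot,x,\tau)$ shows that $\sup_\tau\|W_n-W_n^n\|\le CD_n+o(1)$.

*Step 2.* By (4) and (iii), the following holds with probability tending to one: $v'u>0$ for all $\tau$, all $\|u\|=n^{-1/2}\log n$ and all $v\in\partial f_n(x_0(\tau)+u,\tau)$. On this event, $f_n(x_0(\tau)+lu,\tau)>f_n(x_0(\tau)+u,\tau)$ for $l>1$. Hence minimizers exist, and all of them lie within $n^{-1/2}\log n$ of $x_0(\tau)$.

Now take $x=x_n(\tau)$ and $v=0$ in (4). The remainder in (iii) contributes $O(n^{-\alpha/2}(\log n)^{1+\alpha})$. Therefore $\sup_\tau\|U_n-W_n^n\|\le CD_n+o(1)$ on this event, which settles the first term of (2).

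*Step 3.* Put $t_n=\log\log n$. Apply (3) to pass from $\Gamma_n$ to $\Gamma_{\log n}$, and again to pass from $\Gamma_{\log n}$ to $\Gamma_{t_n}$. The products $r_n^{2\kappa}\lambda_n$ are $O(1/\log n)$ and $O(1/t_n)$, respectively. With Step 1, this gives $E^*\sup_\tau\|W_n-W_n^{t_n}\|\le\delta_n$.

For each $x\in\Gamma_{t_n}\cap K$, Sudakov's inequality partitions $\{\tau:\pi_{t_n}x_0(\tau)=x\}$ into at most $\exp(Ct_n^2)$ cells of $\rho_x$-diameter less than $1/t_n$. Let $\iota_n$ map each cell to one of its points. It takes at most $\exp(Ct_n^2)=n^{o(1)}$ values, and $E\|W(\tau)-W(\iota_n\tau)\|^2\le C/t_n^2$.

Finally, apply Lemma 4 to the classes of increments with $\rho_x(\tau,\tau')<1/t_n$, one class for each $x\in\Gamma_{t_n}\cap K$. By Lemma 5,

$$E\sup_\tau\|W_n^{t_n}(\tau)-W_n^{t_n}(\iota_n\tau)\|^{*}\le\delta_n+C\sqrt{\log t_n}/t_n+o(1),$$

where the star denotes a measurable cover. This settles the second term. $\square$

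**Proof of Theorem 1.** Part (a) is contained in Lemma 2. That lemma also allows us to replace $U_n$ by $W_n\circ\iota_n$ in (b), after which Lemma 6 applies.

A tight version of $W$ has paths that are almost surely uniformly continuous for its own $L^2$ semimetric [13, Example 1.5.10]. Then $W\circ\iota_n\to W$ uniformly, almost surely, and (b) gives $U_n\rightsquigarrow W$. Conversely, by (a) and the multivariate central limit theorem, any tight weak limit of $U_n$ is a version of $W$. $\square$

### 2.2. An exact bound for the uniform error

Define the local modulus

$$\gamma(\delta)=\sup_{x\in K,\ \tau\in T}E\sup_{\tau':\,\rho_x(\tau,\tau')\le\delta}\|G(x,\tau')-G(x,\tau)\|,$$

and put $\Sigma_n=\sum_{k=0}^{\log^*n}\gamma(1/e_k)$. Each expectation involves only one value of $x$. Under (B), $\gamma$ is bounded.

**Theorem 2.** *Suppose Assumption 1 and* (B) *hold. Then*

$$\sup_\tau\|U_n(\tau)\|\le\Sigma_n+O_p(1).$$

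*In particular, $\sup_\tau\|x_n(\tau)-x_0(\tau)\|=O_p(n^{-1/2}\log^*n)$. If moreover* (AT) *holds and*

$$\sum_{k=0}^\infty\gamma(1/e_k)<\infty,\tag{5}$$

*then $W$ has a tight version and $U_n\rightsquigarrow W$ in $(\ell^\infty(T))^d$.*

**Remark 3.** Condition (5) is very weak. It holds if $\gamma(\delta)=O(1/\log\cdots\log(1/\delta))$ for any fixed number of logarithms.

Direct telescoping over grids in $x$ would charge each scale for the oscillation at two arguments. To obtain the coefficient one in front of $\Sigma_n$, we also move $\tau$ at each scale, to a center chosen by the majorizing measure theorem.

**Lemma 3.** *Under Assumption 1 and* (B), *every $T'\subset T$ with $|T'|\le n$ satisfies*
$$E\max_{\tau\in T'}\|W(\tau)\|\le\Sigma_n+C.$$
*If* (5) *holds, $W$ has a tight version.*

**Proof.** We use the following consequence of Gaussian concentration. If $M_1,\dots,M_N$ are maxima of norms of centered Gaussian vectors, each vector having second moment at most $\sigma^2$, then

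$$E\max_iM_i\le\max_iEM_i+\sigma\sqrt{2\log N}.\tag{6}$$

The majorizing measure theorem [12, Theorem 2.4.1] provides, for each $x\in K$, sets $T_{x,l}\subset T$ with $|T_{x,l}|\le2^{2^l}$ and

$$\sup_\tau\sum_{l\ge0}2^{l/2}\rho_x(\tau,T_{x,l})\le C.\tag{7}$$

Put $l_k=\lceil4\log_2e_k\rceil$, and consider $k\ge k_0$ for a sufficiently large constant $k_0$. For $l_k\le l<2l_k$ we have $e_k^{-4}/2\le2^{-l/2}\le e_k^{-2}$.

Given $\tau$, let $x=\pi_{e_k^5}x_0(\tau)$. By (7), some $l\in[l_k,2l_k)$ satisfies $\rho_x(\tau,T_{x,l})\le C2^{-l/2}/l_k$. Choose such an $l$ and a nearest point $\tau_k\in T_{x,l}$, and set $\theta_k(\tau)=(x,\tau_k)$. Rounding $x_0(\tau)$ costs at most $Ce_k^{-5}$ in $\rho$. Hence, for a fixed constant $C_1$,

$$\rho\big((x_0(\tau),\tau),\theta_k(\tau)\big)\le b_{k,l}:=C_12^{-l/2}/l_k.\tag{8}$$

Since $l_{k+1}\ge2l_k$, it follows that $\rho(\theta_{k+1}(\tau),\theta_k(\tau))\le2b_{k,l}$.

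Group the links $G(\theta_{k+1}(\tau))-G(\theta_k(\tau))$ according to three items: the index $l$, the point $\theta_k(\tau)$, and the first coordinate $y$ of $\theta_{k+1}(\tau)$. Within a group, the points $\theta_{k+1}(\tau)$ all have argument $y$, and they are within $4b_{k,l}\le1/e_k$ of each other. Comparing them with any one of their number shows that the expected maximal norm in the group is at most

$$\gamma(1/e_k)+2b_{k,l}.$$

For fixed $l$, the number of groups is at most

$$|\Gamma_{e_k^5}\cap K|\cdot2^{2^l}\cdot|\Gamma_{e_{k+1}^5}\cap K|\le\exp(C2^l),$$

because $\log e_{k+1}=e_k\le2^l$. By (6), taking the maximum over these groups adds at most $Cb_{k,l}2^{l/2}\le C/l_k$. A second application of (6), over the $l_k$ values of $l$, adds at most $Ce_k^{-2}\sqrt{\log l_k}$. Therefore

$$E\sup_\tau\|G(\theta_{k+1}(\tau))-G(\theta_k(\tau))\|\le\gamma(1/e_k)+C/l_k.\tag{9}$$

The map $\theta_{k_0}$ takes finitely many values, and $\sum_k1/l_k<\infty$. Sum (9) up to $k=\max(k_0,\log^*n)$. By (6) and (8), replacing $G(\theta_k(\tau))$ by $W(\tau)$ on $T'$ costs at most $Cn^{-2}\sqrt{\log(2n)}$ in expectation. This proves the first assertion.

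Under (5), inequality (9) shows that $G(\theta_k(\cdot))$ converges uniformly, almost surely. Each of these processes takes values in a finite dimensional subspace of $(\ell^\infty(T))^d$, so the limit is tight. By (8), it is a version of $W$. $\square$

**Proof of Theorem 2.** Let $T_n=\iota_n(T)$. By Lemma 2,

$$\sup_\tau\|U_n\|\le\max_{T_n}\|W_n\|+O_p(1).$$

By Gaussian concentration, $\max_{T_n}\|W\|$ has bounded variance. Lemmas 6 and 3 therefore give

$$E\Big(\max_{T_n}\|W_n\|-\Sigma_n\Big)_+\le E\Big(\max_{T_n}\|W\|-\Sigma_n\Big)_++o(1)\le C.$$

This proves the bound. The last assertion follows from Lemma 3 and Theorem 1(c). $\square$

## 3. Examples

### 3.1. Weighted losses and threshold quantile regression

The first application removes the argument $x$ from the usual entropy calculation. Let $\mathcal G_x$ be the class of coordinates of $g(\cdot,x,\tau)$, $\tau\in T$.

**Corollary 1.** *Suppose Assumption 1 holds. Suppose also that, for some $v\in(0,2)$ and uniformly over $x$ in each bounded set,*

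$$\sup_\mu\log N(\eta\|F\|_{\mu,2},\mathcal G_x,L^2(\mu))\le C\eta^{-v},\qquad0<\eta\le1,$$

*where $\mu$ ranges over probability measures with $0<\|F\|_{\mu,2}<\infty$. Then $U_n\rightsquigarrow W$, and $W$ is tight.*

**Proof.** The matrices $Q(\tau)^{-1}$ lie in a bounded finite dimensional set, so the normalized scores satisfy an entropy bound of the same form. Let $y_n\to y$, and give $T$ the $L^2(P)$ semimetric of the normalized scores at $y$. By Lemma 1(a), the corresponding semimetrics at $y_n$ converge to it uniformly. Theorem 2.11.22 of [13] now gives (AT). Dudley's entropy bound gives $\gamma(\delta)\le C\delta^{1-v/2}$, so (5) holds. $\square$

For instance, let

$$m(z,x,\tau)=\sum_{j=1}^Jw_j(z,\tau)m_j(z,x),$$

where the weights are bounded, nonnegative and form VC-subgraph classes. Let the $m_j$ be arbitrary convex losses whose subgradients have local envelopes in $L^p$. At fixed $x$, the score is a sum of fixed functions multiplied by these weights. The entropy condition is thus automatic, and Assumption 1 alone gives weak convergence. No combinatorial condition on the subgradients of the $m_j$ is needed. This matters because subgradients of convex losses can have infinite combinatorial dimension already for $d=2$; see Tian and Royset [14].

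Threshold quantile regression with i.i.d. data has this form, with four terms. For quantile level $u$, threshold $c$ and threshold variable $q$, the weights are the products of $u$ or $1-u$ with $I(q\le c)$ or $I(q>c)$. Whenever Assumption 1 holds, the coefficient process converges jointly in $(u,c)$. The model may be misspecified, and the population coefficient may vary with both indices.

### 3.2. Median processes

We now show that Theorem 2 cannot be improved, even for least absolute deviations. Consider independent copies of

$$Y(\tau)=\tau+\epsilon(\tau),\qquad\tau\in T\subset[0,1],$$

where each $\epsilon(\tau)$ is uniform on $[-1,1]$. Take $m=|Y(\tau)-x|$ and $g=2I(Y(\tau)<x)-1$. Then $x_n(\tau)$ is a sample median, $x_0(\tau)=\tau$ and $Q(\tau)=1$. Since $\nabla f(x,\tau)=x-\tau$ for $|x-\tau|\le1$, and is constant on either side of that interval, Assumption 1(i)–(iii) holds.

**Theorem 3.** *Let $(a_k)_{k\ge0}$ be any nonincreasing sequence in $(0,1]$. There are a compact set $T\subset[0,1]$ and a process $\epsilon$ as above, with continuous paths, such that:*

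(a) *Assumption 1 and* (B) *hold, and* (AT) *holds if $a_k\to0$;*

(b) $\gamma(1/e_k)\le a_k+Ce_k^{-1/3}$ *for all $k$;*

(c) *for every selection of sample medians,*
$$\sqrt n\sup_\tau|x_n(\tau)-\tau|=\sum_{k=0}^{\log^*n}a_k+O_p(1)=\Sigma_n+O_p(1).$$

The choice $a_k\equiv1$ gives the error $\log^*n+O_p(1)$. If $a_k\to0$ and $\sum a_k=\infty$, then (AT) holds but the median process is not uniformly $\sqrt n$-consistent. In this sense (5) is sharp.

**Proof.** *Construction.* For $j\ge3$ put

$$N_j=\lfloor e_{j+1}^{1/4}\rfloor,\qquad L_j=\prod_{i=3}^j(4N_i)^{-1},\qquad r_j=2a_j^2/e_j.$$

Induction gives $L_j\ge e_{j+1}^{-1/2}$. Let $T$ be the compact set of sums $\tau=\sum_{j\ge3}t_jL_j$ with $t_j\in\{0,\dots,N_j-1\}$. Write $\tau|j=(t_3,\dots,t_j)$, and let $V_j$ be the set of these strings, with $V_2$ consisting of the empty string. Then

$$|V_j|\le e_{j+1}^{1/2},\qquad\log(2|V_j|)\le e_j/4+\log e_j\quad(j\ge3).\tag{10}$$

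The digits after the $j$th contribute at most $L_j/3$. Points with different strings of level $j$ are therefore at distance at least $2L_j/3>2r_{j+1}$. This gives the key property:

(S) For each $x$ and $j\ge3$, all $\tau\in T$ with $|x-\tau|<r_{j+1}$ have the same string $\tau|j$, denoted by $v_j(x)$.

If there is no such $\tau$, choose $v_j(x)$ arbitrarily. Let $R$ be uniform on $(0,1)$, and attach independent symmetric signs $\xi_v$ to all strings, independently of $R$. With $I_2=(r_3,1)$ and $I_j=(r_{j+1},r_j]$ for $j\ge3$, define

$$\epsilon(\tau)=R\,\xi_{\tau|j}\qquad\text{if }R\in I_j.$$

Each $\epsilon(\tau)$ is uniform on $[-1,1]$, and the paths are locally constant. For (iv), let $T_0$ consist of a countable dense set together with the points isolated from the right, and approximate from the right.

*Proof of* (a) *and* (b). For $k\ge3$, split $g$ into the head $gI(R>r_k)$ and the tail $gI(R\le r_k)$. Let $X_n^{[k]}$ and $G^{[k]}$ be the empirical and Gaussian processes of the tail. Appendix A.2 uses (S) to prove

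$$\begin{aligned}
\sup_xE\sup_\tau|G^{[k]}(x,\tau)|&\le a_k+Ce_k^{-1/2},\\
\sup_xE\sup_\tau|X_n^{[k]}(x,\tau)|&\le C(a_k+e_k^{-1/2})+n^{-1/2}.
\end{aligned}\tag{11}$$

The head depends on $(x,\tau)$ only through $\tau|(k-1)$ and $s=x-\tau$. For a fixed string it is monotone in $s$, and the squared $L^2$ distance between its values at $s$ and $s'$ is at most $2|s-s'|$. By (10), the whole head class has $L^2$ bracketing numbers at most $Ce_k\eta^{-2}$ for $0<\eta\le1$. It is thus Donsker, and its empirical process is asymptotically equicontinuous in $\tau\in T$, uniformly in $x$. Together with (11), this proves (B). Letting $k\to\infty$ proves (AT) when $a_k\to0$.

If $\rho_x(\tau,\tau')\le1/e_k$, the corresponding head increment has standard deviation at most $1/e_k+2\sqrt{r_k}\le4e_k^{-1/2}$. By Dudley's bound, the head contributes at most

$$C\int_0^{4e_k^{-1/2}}\sqrt{\log(Ce_k\eta^{-2})}\,d\eta\le Ce_k^{-1/3}$$

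to $\gamma(1/e_k)$. The tail contributes at most

$$E\sup_{\tau'}|G^{[k]}(x,\tau')|+E|G^{[k]}(x,\tau)|\le a_k+Ce_k^{-1/2}.$$

This proves (b) for $k\ge3$. Enlarging $C$ covers the remaining values.

*Proof of* (c). Since $-g(\cdot,\tau,\tau)=\operatorname{sgn}\epsilon(\tau)$, we can realize $W$ as

$$W(\tau)=\sum_{j\ge2}\sqrt{p_j}\,\zeta_{\tau|j},\qquad p_j=P(R\in I_j),$$

with independent standard normal variables $\zeta_v$. Let $J=\log^*n-3$, with $n$ large, and let $T'$ consist of the points whose digits vanish after level $J$. By (10), $|T'|\le\log n$.

Choose the digits at levels $3,\dots,J$ successively, each time maximizing $\zeta_v$ over the $N_j$ available strings. The terms at all other levels have mean zero. The expected maximum of $N$ independent standard normals is at least $\sqrt{2\log N}-C$. Also $\sqrt{p_j}\ge\sqrt{r_j}-\sqrt{r_{j+1}}$ and $\sqrt{2r_j\log N_j}\ge a_j-C/e_j$. The resulting errors are summable, so

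$$E\max_{T'}W\ge\sum_{j=3}^J\sqrt{p_j}\,\big(\sqrt{2\log N_j}-C\big)\ge\sum_{k=0}^{\log^*n}a_k-C.$$

The variance of this maximum is at most one. Apply Lemma 6 to the positive part of $\sum_{k\le\log^*n}a_k-\max_{T'}W_n$, and then use (2). This gives the first inequality in

$$\sum_{k=0}^{\log^*n}a_k-O_p(1)\le\sup_\tau|U_n(\tau)|\le\Sigma_n+O_p(1)\le\sum_{k=0}^{\log^*n}a_k+O_p(1).$$

The other two follow from Theorem 2 and (b). $\square$

**Remark 4.** The sequences $y_n$ in (B) and (AT) cannot be replaced by constants. Let $T=\{0\}\cup\bigcup_{k\ge1}T_k$, where $T_k$ consists of $4^{n_k}$ points of $[2^{-k},\frac982^{-k}]$ and $n_k\ge8^k$. With independent signs, put $\epsilon(\tau)=R\xi_\tau$ if $\tau\in T_k$ and $R\le2^{-k}/8$, and put $\epsilon(\tau)=R\xi_0$ otherwise.

At a fixed $x$, the score differs from $2I(R\xi_0<x-\tau)-1$ on at most one $T_k$, so it forms a Donsker class. But for $n=n_k$, with probability tending to one, some $\tau\in T_k$ has $\xi_\tau=1$ in all $n$ observations. Its errors then coincide with an i.i.d. sample whose population median is $2^{-k}/16$. Its sample median therefore exceeds $\tau+2^{-k}/32$ with probability tending to one. As $n_k$ may grow arbitrarily fast, no rate of convergence follows.

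## Appendix

### A.1. Auxiliary lemmas for Section 2

Write $\|\mathbb G_n\|_{\mathcal H}=\sup_{h\in\mathcal H}\|\mathbb G_nh\|$.

**Lemma 4.** *Let $\mathcal H_1,\dots,\mathcal H_N$ be pointwise measurable classes of $\mathbb R^d$-valued functions, with a common envelope $H\in L^p(P)$ and $P\|h-Ph\|^2\le\sigma^2$. For $\lambda\ge1+\log N$,*

$$E\max_j\|\mathbb G_n\|_{\mathcal H_j}\le2\max_jE\|\mathbb G_n\|_{\mathcal H_j}+C\sqrt\lambda\,\big\{\sigma+\|H\|_{P,p}(\lambda/n)^{1/2-1/p}\big\}.$$

**Proof.** Taking inner products with a countable dense set of unit vectors and centering, we may assume that the functions are real with mean zero. Put $M=\|H\|_{P,p}(n/\lambda)^{1/p}$. The parts $hI(H>M)$ contribute at most

$$2\sqrt n\,P[HI(H>M)]\le2M\lambda/\sqrt n$$

to each expectation in the statement.

Let $S_j$ be the supremum for the truncated class $\{hI(H\le M):h\in\mathcal H_j\}$. Talagrand's inequality, in the form of Massart [15], gives

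$$\Pr\{S_j>2ES_j+C\sigma\sqrt t+CMt/\sqrt n\}\le e^{-t}\qquad(t>0).$$

Take a union bound over $j$ and integrate in $t$. Substituting the value of $M$ completes the proof. $\square$

**Lemma 5.** *Under Assumption 1 and* (B),

$$\sup_n\sup_{x\in K}E\sup_\tau\|X_n(x,\tau)\|<\infty,$$

*and the same bound holds for $G$. Under* (AT), *whenever $r_n\to0$,*

$$\sup_{x,y\in K,\ \|x-y\|\le r_n}E\sup_\tau\|X_n(x,\tau)-X_n(y,\tau)\|\to0,$$

$$\sup_{x\in K}E\sup_{\rho_x(\tau,\tau')<r_n}\|X_n(x,\tau)-X_n(x,\tau')\|\to0.$$

**Proof.** By the Efron–Stein inequality, each random supremum here has variance at most $CPF^2$. Boundedness in probability and convergence to zero in probability thus imply the corresponding statements in mean. For each fixed $n$, the expectations are bounded by $C\sqrt n\,PF$.

If one of the assertions about $X_n$ failed, it would fail along a subsequence on which the chosen arguments converge to some $y\in K$. Fill in the other indices with $y$ to obtain a sequence $y_n\to y$. For the first assertion this contradicts (B). The bound passes to $G$ by finite dimensional convergence and Fatou's lemma.

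Under (AT), the process $X_n(y_n,\cdot)-X_n(y,\cdot)$ is asymptotically tight. Its marginals tend to zero by Lemma 1(a), so it tends to zero uniformly in probability. The second assertion follows from the triangle inequality.

Finally, $X_n(y,\cdot)$ converges to a tight Gaussian process, so it is asymptotically $\rho_y$-equicontinuous [13, Example 1.5.10]. Since $\sup|\rho_{y_n}-\rho_y|\to0$, the third assertion follows as well. $\square$

**Lemma 6.** *Under Assumption 1, let $T_n\subset T$ be nonrandom sets with $|T_n|=n^{o(1)}$. Then*

$$\sup_\phi|E\phi(W_n|_{T_n})-E\phi(W|_{T_n})|\to0,$$

*where $\phi$ ranges over the functions that are 1-Lipschitz for the norm $\max_{\tau\in T_n}\|\cdot\|$.*

**Proof.** We use Lindeberg's replacement method in dimension $D=d|T_n|$. Each $\phi$ is 1-Lipschitz for the Euclidean norm. Convolving it with $N(0,b^2I_D)$ changes it by at most $b\sqrt D$. The smoothed function has second and third directional derivatives bounded by $C/b$ and $C/b^2$. Since $2<p\le3$, its second order Taylor remainder at an increment $v$ is at most $Cb^{1-p}\|v\|^p$.

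The normalized summands and their Gaussian counterparts have $p$th moments at most $C(D/n)^{p/2}$. Replacing them one at a time bounds the difference by

$$C\big(b\sqrt D+b^{1-p}D^{p/2}n^{1-p/2}\big).$$

For $b=n^{1/p-1/2}$, this is at most $CD^{p/2}n^{1/p-1/2}$, which tends to zero. $\square$

### A.2. Proof of (11)

Let $\mathbb H$ denote either $\mathbb G_n$ or the $P$-Brownian bridge. Put $\nu_j=P_n(R\in I_j)$ in the first case and $\nu_j=p_j$ in the second. For $v\in V_j$ define

$$S_v(u)=\mathbb H[\xi_vI(R\in I_j,R>u)],\qquad S_v^*=\sup_u|S_v(u)|,\qquad M_j=\max_{v\in V_j}S_v^*.$$

With $s=x-\tau$ and $R\in I_j$, the score equals $\operatorname{sgn}(s)$ if $R<|s|$, and it equals $-\xi_{\tau|j}$ if $R>|s|$. Therefore

$$\mathbb H[gI(R\le r_k)]=\operatorname{sgn}(s)\,\mathbb H I(R<|s|,R\le r_k)-\sum_{j\ge k}S_{\tau|j}(|s|).\tag{12}$$

In the empirical case there is an additional error of at most $n^{-1/2}$, because almost surely no two of the $R_i$ coincide. The first term of (12) has expected supremum at most $C\sqrt{r_k}$, by symmetrization and Lévy's inequality.

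The $j$th summand vanishes if $|s|\ge r_j$. By (S), its string is $v_j(x)$ if $|s|<r_{j+1}$. At most one index satisfies $r_{j+1}\le|s|<r_j$. Hence

$$\sup_\tau\Big|\sum_{j\ge k}S_{\tau|j}(|s|)\Big|\le\sum_{j\ge k}S^*_{v_j(x)}+\sup_{j\ge k}M_j.\tag{13}$$

In the Gaussian case, $S_v$ is a Brownian motion run for time $\nu_j$. In the empirical case, conditionally on the $R_i$, it is a rescaled simple random walk with total variance $\nu_j$. In both cases, with this conditioning understood,

$$\Pr(S_v^*>t\sqrt{\nu_j})\le2e^{-t^2/2}.$$

It follows that $ES_v^*\le C\sqrt{r_j}$ and

$$E\Big(M_j-\sqrt{2\nu_j\log(2|V_j|)}\Big)_+\le C\sqrt{r_j}.$$

We have $\sum_{j\ge k}\sqrt{r_j}\le Ce_k^{-1/2}$. Also, (10) gives $\sqrt{2r_j\log(2|V_j|)}\le a_k+Ce_k^{-1/2}$ for $j\ge k$. The expectation of (13) is thus at most

$$(a_k+Ce_k^{-1/2})\,E\sup_{j\ge3}\sqrt{\nu_j/r_j}+Ce_k^{-1/2}.$$

In the Gaussian case $\nu_j\le r_j$, which proves the first line of (11).

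In the empirical case, $n\nu_j$ is binomial with mean at most $\mu_j=nr_j$. Using $\sqrt{n\nu_j}\le n\nu_j$ when $\mu_j\le1$, and the binomial variance otherwise, we get

$$E\big(\sqrt{\nu_j/r_j}-1\big)_+\le\min(\mu_j^{1/2},\mu_j^{-1/2}).$$

Since $\mu_{j+1}\le\mu_j/2$, the sum of these bounds over $j$ is bounded uniformly in $n$. This proves the second line. $\square$
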